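# Top-K Selection under Finite-Order Exchangeability: The Exact Exponent of the Gain over Posterior Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

When posterior residuals are exchangeable, the $K$ largest posterior means maximize expected overlap with the latent top-$K$ set. We determine how far this hypothesis can be weakened. Call the residuals $t$-wise exchangeable if all ordered $t$-tuples of distinct coordinates have the same law. For fixed $t$, $n>t$ candidates and $k=\min(K,n-K)$, we prove that the worst-case gain of posterior Top-K over posterior-mean ranking is
$$\Theta_t\big(k^{(s+1)/(2s+1)}\big),\qquad s=\lfloor (t-1)/2\rfloor .$$
The worst case is taken over all means and all such residual laws. The exponents $1,1,\frac23,\frac23,\frac35,\frac35,\dots$ show that triples, but not pairs, force the gain per selected position to vanish as $K$ grows. The same power law links the mass and depth of roster disagreement. No rule that sees only $t$-dimensional marginals has a better worst-case order, and exact equivalence can fail even for $t=n-1$. Our examples have normal marginals, but they are not jointly Gaussian, and the competing means are tied or nearly tied.

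## 1 Introduction

A committee must fill $K$ places from $n$ candidates whose latent qualities $q=(q_1,\dots,q_n)$ are known through a posterior distribution. It can rank by the posterior means $m_i$. It can also rank by the probabilities $p_i$ of belonging to the latent top $K$, which maximizes expected overlap with that set. Write $\Delta_D$ for the overlap gained by the second rule.

Anonymous (2026, Theorem 1) proves that $\Delta_D=0$ if the residual vector $q-m$ is exchangeable, and notes that this condition is only sufficient. Exchangeability concerns the whole $n$-dimensional law. Checks on a posterior, such as comparing scales or correlations, usually involve a few coordinates at a time. This leads to three questions.

- **Q1, exactness:** does symmetry of any order below $n$ give equivalence?
- **Q2, magnitude:** how large can the gain be under symmetry of order $t$?
- **Q3, remedy:** can another rule make better use of the same marginals?

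The answers are governed by the exponent
$$\gamma_t=\frac{s+1}{2s+1},\qquad s=\Big\lfloor\frac{t-1}{2}\Big\rfloor. \tag{1}$$
For $n>t$, and up to constants depending on $t$, the worst-case gain is as follows.

| Order $t$ | 1, 2 | 3, 4 | 5, 6 | $2s+1,\ 2s+2$ |
|---|---|---|---|---|
| Gain | $k$ | $k^{2/3}$ | $k^{3/5}$ | $k^{(s+1)/(2s+1)}$ |

Our contributions follow the three questions.

**(1) Loss of equivalence.** For every $n$ and $1\le K<n$, some $(n-1)$-wise exchangeable posterior has positive gain. If $n\ge3K$, pairwise exchangeability even allows the posterior-mean roster to have overlap near $0$ while posterior Top-K has overlap near $K/2$ (Section 4.1).

**(2) A sharp mass–depth frontier.** Anonymous (2026) factors the gain into the number of disputed candidates and their average depth. Under $t$-wise exchangeability, we show that $r$ replacements have average depth at most $\sqrt t\,r^{\gamma_t-1}$. For fixed $t$, this order is attained at every sufficiently large $r\le k$ (Section 4.2).

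**(3) A lower bound for all marginal-based rules.** For fixed $t<n$, every rule that sees only the $t$-dimensional marginals loses order $k^{\gamma_t}$ on some $t$-wise exchangeable posterior (Section 4.3).

## 2 Related Work

### 2.1 Posterior ranking and residual symmetry

The optimality of membership probabilities belongs to loss-based ranking (Lin et al., 2006). Henderson & Newton (2016) and Gu & Koenker (2023) study selection by posterior tail probabilities under unequal precision. In discrete choice, the fact that symmetric errors preserve the order of mean utilities is known as the rank-order or monotonicity property (Manski, 1975; Goeree et al., 2005).

The closest work is Anonymous (2026), whose problem and mass–depth identity we use. Its equivalence theorem is the case $t=n$. We know of no earlier determination of the gain for $t<n$.

### 2.2 Limited independence and limited uniformity

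With pairwise independent, identically distributed hash values, Thorup (2013) shows that the number of members of a fixed set in a bottom-$K$ sample deviates by $O(\sqrt K)$ in expectation. Chen et al. (2026) study how much independence makes the whole sample nearly uniform. These arguments use independence of the values. Since $\gamma_t>1/2$, our examples show that no fixed order of exchangeability gives the square-root bound.

Random orderings that are uniform on small subsets were studied by Itoh et al. (2000). Kesselheim et al. (2015) found that uniformity on triples suffices for constant success probability in the secretary problem, whereas uniformity on pairs does not. Our pairwise example uses their device of mixing an ordering with its reversal. Our main construction gives the sharp prefix bias of such orderings at the median, for every fixed order.

### 2.3 Tools

We use the order-statistics-indistinguishable sets of Gravin et al. (2023), and we add a correction that makes their approximate symmetry exact. Constructing a law with prescribed low-order moments by duality is standard in limited independence (see Benjamini et al., 2012). We also use the decomposition of Hoeffding (1948) and a fourth-moment induction in the style of Bonami (1970).

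## 3 Problem Setup

All probabilities are conditional on the data $D$. Let $1\le K<n$ and $k=\min(K,n-K)$. Write $q=m+\varepsilon$ with $\mathbb E\varepsilon=0$. Let $T_K(q)$ index the $K$ largest qualities, with ties broken by independent iid priorities. A *roster* is a set $A$ of $K$ candidates. Put
$$p_i=\mathbb P(i\in T_K(q)),\qquad R_D(A)=\sum_{i\in A}p_i,\qquad \Delta_D=R_D(A_p)-R_D(A_{\rm mean}),$$
where $A_p$ and $A_{\rm mean}$ collect the $K$ largest entries of $p$ and $m$.

If $r=|A_p\setminus A_{\rm mean}|\ge1$, the disagreement mass is $\delta_n=2r/n$. By Theorem 3 of Anonymous (2026), the average disagreement depth is $\bar d_n=\Delta_D/(2r)$. Always $r\le k$.

For $1\le t\le n$, the residuals are **$t$-wise exchangeable** if $(\varepsilon_{i_1},\dots,\varepsilon_{i_t})$ has the same law for all ordered tuples of distinct indices. Let $\Gamma_t(n,K)$ be the supremum of $\Delta_D$ over all means, all such residual laws, and all ways of breaking score ties.

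We call a posterior **$t$-standard** if its residuals are $t$-wise exchangeable, have $N(0,1)$ marginals, and have an everywhere positive joint density. All our lower bounds use such posteriors. In particular, they satisfy the full contrast support condition of Anonymous (2026).

The constants $c_t,C_t>0$ depend only on $t$ and may change between occurrences.

## 4 Theory: Exactness, Magnitude and Optimality

### 4.1 Loss of Equivalence below Full Symmetry

**Theorem 1 (Order $n-1$ is not enough).** *For all $1\le K<n$ and $\eta>0$, some $(n-1)$-standard posterior with a unique posterior-mean roster satisfies*
$$\Delta_D\ \ge\ \frac{2}{n(n-1)}\cdot\frac{\binom{n-2}{K-1}}{\binom{n-2}{\lfloor (n-2)/2\rfloor}}-\eta .$$

Thus the order of symmetry in the equivalence theorem cannot be lowered even by one. At order two the failure can be much larger.

**Proposition 1 (Identical bivariate marginals).** *If $n\ge3K$ and $\eta>0$, some $2$-standard posterior with a unique posterior-mean roster satisfies*
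$$R_D(A_{\rm mean})<\eta,\qquad R_D(A_p)>K/2-\eta .$$

Both proofs are in Appendix A.3.

### 4.2 The Mass–Depth Frontier

**Theorem 2 (Upper bound).** *Suppose the residuals are $t$-wise exchangeable. For every mean vector, every posterior-mean roster $A$, and every roster $B$ with $|B\setminus A|=r\ge1$,*
$$R_D(B)-R_D(A)\ \le\ 1+\sqrt t\;r^{\gamma_t}. \tag{2}$$
*If $t\ge2$, the left side is also at most $r/2$. In particular, whenever the two rules disagree,*
$$\bar d_n\le\sqrt t\,(n\delta_n/2)^{\gamma_t-1}.$$

No density or tail condition is required. For $t\ge3$, a disagreement involving many candidates must therefore be shallow.

The proof, in Appendix A.1, explains the exponent. The gain is bounded by the expected maximum of a walk with $2r$ steps, and a walk that reaches height $h$ must pass through every lower height. Its $2s$-th power, evaluated at one candidate's quality, is a sum of terms involving $2s+1$ coordinates. Symmetry of that order gives $\mathbb E h^{2s+1}=O_s(r^{s+1})$.

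**Theorem 3 (Sharpness at every large mass).** *For each $t\ge1$ there is an integer $r_t$ with the following property. Whenever $r_t\le r\le k$, there is a $t$-standard posterior for which $A_p$ and $A_{\rm mean}$ are unique, $|A_p\setminus A_{\rm mean}|=r$, and*
$$\Delta_D\ge c_t\,r^{\gamma_t}.$$

The construction favours half of $2r$ candidates within a narrow band around the cutoff. Statistics of the relative order of $t$ candidates barely detect this change, and a bounded reweighting removes the remaining trace. For even $t$, an opposite change placed away from the cutoff cancels the leading term. This is why order $2s+2$ has the same exponent as order $2s+1$. See Appendices A.4 and A.5.

**Corollary 1 (Worst-case gain).** *For all $n>t\ge1$ and $1\le K<n$,*
$$c_t\,k^{\gamma_t}\ \le\ \Gamma_t(n,K)\ \le\ 1+\sqrt t\,k^{\gamma_t}.$$
*If $n\ge3k$, then $\Gamma_2(n,K)=k/2$ exactly.*

In particular, three-wise exchangeability forces $\Delta_D/K\to0$ as $K\to\infty$, uniformly in $n$ and $m$. Pairwise exchangeability allows a gain per position bounded away from zero at every fixed selection fraction.

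### 4.3 Optimality among Marginal-Based Rules

A **$t$-local rule** is a possibly randomized choice of roster that depends only on $K$ and the $t$-dimensional marginals of the posterior. Posterior-mean ranking is such a rule. So is any rule computed from means and variances or from marginal tail probabilities.

**Theorem 4 (Lower bound for $t$-local rules).** *Let $n>t\ge1$ and $1\le K<n$. For every $t$-local rule $\widehat A$, some $t$-standard posterior satisfies*
$$R_D(A_p)-\mathbb E\,R_D(\widehat A)\ \ge\ c_t\,k^{\gamma_t}.$$

Over $t$-wise exchangeable posteriors, posterior-mean ranking is therefore minimax among $t$-local rules, up to a factor depending on $t$. The proof is in Appendix A.5.

## 5 Limitations

First, the bounds match for fixed $t$, and we do not determine the order when $t$ grows with $k$. Second, the results concern worst cases. The examples use strong dependence and tied or nearly tied means, and the main one is obtained by a duality argument. They say nothing about the typical gain in a fitted model. For jointly Gaussian residuals, pairwise exchangeability already implies full exchangeability. Third, Theorem 2 assumes exact equality of the $t$-dimensional residual marginals.

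## 6 Conclusion

Exchangeability of order $n$ gives exact equivalence of the two rules, and no lower order does. At each fixed order $t<n$, the worst-case gain is $\Theta_t(k^{\gamma_t})$. The same exponent limits depth in terms of mass, and no rule based on the $t$-dimensional marginals improves it.

## A Proofs of the Main Results

### A.1 The Upper Bound

*Proof of Theorem 2.* Add independent iid $N(0,\theta^2)$ noise to the residuals. This preserves $t$-wise exchangeability. As $\theta\downarrow0$, the membership probabilities converge to those defined by iid priorities. We may therefore assume that $\varepsilon$ has a joint density.

**Reduction to a walk.** Write $A\setminus B=\{i_1,\dots,i_r\}$ and $B\setminus A=\{j_1,\dots,j_r\}$. Then $m_{i_\ell}\ge m_{j_\ell}$. Define
$$x_\ell=m_{j_\ell}+\varepsilon_{j_\ell},\qquad y_\ell=m_{j_\ell}+\varepsilon_{i_\ell},$$
$$\xi_\ell(u)=\mathbf 1\{x_\ell>u\}-\mathbf 1\{y_\ell>u\},\qquad Y(u)=\sum_{\ell=1}^r\xi_\ell(u).$$
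Let $T$ be the $(K+1)$st largest quality, and let $M=\max_uY(u)\ge0$. Since $x_\ell=q_{j_\ell}$ and $y_\ell\le q_{i_\ell}$,
$$R_D(B)-R_D(A)\le\mathbb E\,Y(T)\le\mathbb E M. \tag{3}$$

**Moments at a candidate.** Put $W_\ell=\sum_{\ell'\ne\ell}\xi_{\ell'}(x_\ell)$. Expanding $W_\ell^{2s}$ gives signed products of $2s$ indicators. Each indicator compares one shifted residual with $x_\ell$, so each product depends on at most $2s+1\le t$ coordinates.

Hence $\mathbb E W_\ell^{2s}$ is unchanged if we permute the coordinates of $\varepsilon$ uniformly at random. Under the resulting exchangeable law, we may swap $\varepsilon_{i_{\ell'}}$ and $\varepsilon_{j_{\ell'}}$ independently for each $\ell'\ne\ell$. Such a swap negates $\xi_{\ell'}$ and leaves $x_\ell$ fixed. Khintchine's inequality now gives
$$\mathbb E W_\ell^{2s}\le(2s-1)!!\;r^s, \tag{4}$$
with the conventions $(-1)!!=1$ and $0^0=1$.

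**Level crossings.** The $2r$ points $x_\ell,y_\ell$ are almost surely distinct. As $u$ decreases, $Y(u)$ starts at zero and moves by $+1$ at each $x_\ell$ and by $-1$ at each $y_\ell$. For each $h\in\{0,\dots,M-1\}$ there is thus an index $\ell$ with $Y(x_\ell)=h$, and these indices are distinct. Since $\xi_\ell(x_\ell)\le0$, such an index has $W_\ell\ge h$. Therefore
$$\sum_{\ell=1}^rW_\ell^{2s}\ \ge\ \sum_{h=0}^{M-1}h^{2s}\ \ge\ \frac{(M-1)_+^{2s+1}}{2s+1}.$$
By (4),
$$\mathbb E(M-1)_+^{2s+1}\le(2s+1)!!\;r^{s+1}\le t^s\,r^{s+1}.$$
Jensen's inequality and (3) prove (2). Dividing by $2r$ and using $1\le\sqrt t\,r^{\gamma_t}$ gives the depth bound.

Finally, if $t\ge2$, then
$$p_{j_\ell}-p_{i_\ell}\le\mathbb P(q_{j_\ell}>q_{i_\ell})\le\mathbb P(\varepsilon_{j_\ell}>\varepsilon_{i_\ell})=\tfrac12 .$$
Summing over $\ell$ gives $r/2$. ∎

### A.2 From Random Orderings to Posteriors

An ordering $\sigma$ of $[N]=\{1,\dots,N\}$ gives candidate $i$ the rank $\sigma(i)$, with rank one best. For $t\le N$, a random ordering is **$t$-uniform** if any $t$ candidates take each of their relative orders with probability $1/t!$.

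**Lemma 1 (Extension).** *Insert a new candidate into a $t$-uniform ordering of $N\ge t$ candidates, at an independent uniform choice among the $N+1$ slots. The result is $t$-uniform.*

*Proof.* It suffices to consider the new candidate together with a set $S$ of $t-1$ old ones. Fix an order $\pi$ of $S$ and one of its $t$ gaps. Let $G$ count the other old candidates in that gap. The probability that $S$ has order $\pi$ and the new candidate lands in the gap is
$$\mathbb E[\mathbf 1_\pi(G+1)]/(N+1).$$
Both $\mathbb P(\pi)$ and $\mathbb E[\mathbf 1_\pi G]$ are sums of probabilities of orders on $t$ old candidates. The expression therefore has the same value as for a uniform ordering, namely $1/t!$. ∎

We need one external result.

**Fact (Gravin et al., 2023, Lemma 2.4).** *For every $n$ and $\zeta>0$ there are finitely supported random integers $z_1>\dots>z_n$ such that the laws of $(z_i)_{i\in R}$ and $(z_i)_{i\in R'}$ are within total variation distance $\zeta$ whenever $|R|=|R'|$.*

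**Lemma 2 (Realization).** *Let $\sigma$ be a $t$-uniform ordering of $[N]$, where $t\le N\le n$. Suppose $1\le K_0<N$ and $K_0\le K\le K_0+n-N$. Split $[n]\setminus[N]$ into a set $H$ of size $K-K_0$ and a remainder $L$. Define*
$$p_i^\circ=\mathbb P(\sigma(i)\le K_0)\ \text{ on }[N],\qquad p^\circ_i=1\ \text{ on }H,\qquad p^\circ_i=0\ \text{ on }L.$$

*(a) For every $\eta>0$, some $t$-standard posterior with $m=0$ on $[N]$ satisfies $\max_i|p_i-p_i^\circ|<\eta$.*

*(b) Given $A_0\subset[N]$ of size $K_0$, the same bound holds for some $t$-standard posterior whose unique posterior-mean roster is $A_0\cup H$.*

*Proof.* Use Lemma 1 to extend $\sigma$ to a $t$-uniform ordering of $[n]$.

**Approximate symmetry.** Take $z$ from the Fact, independent of $\sigma$. Let $\lambda$ be the law of $(z_{\sigma(1)},\dots,z_{\sigma(n)})$. Let $\bar\lambda$ be the exchangeable law obtained by using a uniform ordering instead.

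Fix $t$ coordinates and condition on the ordering. Replacing their values by $z_1,\dots,z_t$, in the same relative order, costs at most $\zeta$ in total variation. After this replacement, $t$-uniformity makes the two marginals equal. Thus every marginal of $e=\lambda-\bar\lambda$ on at most $t$ coordinates has total variation norm at most $4\zeta$.

**Exact symmetry.** Let $\Pi_S$ push a measure forward under the map that sets all coordinates outside $S$ to zero. Then $\Pi_R\Pi_S=\Pi_{R\cap S}$. Define the finitely supported signed measure
$$\tau=\sum_{|S|\le t}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\Pi_{S'}e .$$
Its norm is at most $4\cdot3^n\zeta$. Apply $\Pi_R$ with $|R|\le t$. If $S\not\subseteq R$, the terms of the inner sum cancel in pairs. By Möbius inversion, the remaining terms sum to $\Pi_Re$. So $\tau$ and $e$ have the same marginals on at most $t$ coordinates, and $\tau$ has total mass zero.

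Let $\omega$ be the sum of the images of the positive part $\tau^+$ under all $n!$ coordinate permutations. Then $\omega$ is exchangeable and $\omega\ge\tau$. The measure
$$\lambda'=\lambda-\tau+\omega$$
satisfies $\lambda'\ge\lambda$ and has mass at most $1+4\cdot3^n n!\,\zeta$. Its $t$-dimensional marginals are those of the exchangeable measure $\bar\lambda+\omega$. After normalization, $\lambda'$ is exactly $t$-wise exchangeable. Its total variation distance from $\lambda$ tends to zero with $\zeta$.

**Normal marginals.** Draw a vector from this law and add iid $N(0,\theta^2)$ noise. The joint density is now positive, and the common marginal cdf $F$ is smooth with positive derivative. Apply $\Phi^{-1}\circ F$ to every coordinate, where $\Phi$ is the standard normal cdf, and call the result $\varepsilon$.

This map preserves ranks, $t$-wise exchangeability and positivity of the density. It makes the marginals standard normal. Under $\lambda$ the coordinates are distinct and ordered by $\sigma$. Choosing $\zeta$ and then $\theta$ small therefore makes the law of the ordering of $\varepsilon$ arbitrarily close to that of $\sigma$.

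**Means.** Put $m=\Lambda$ on $H$, $m=0$ on $[N]$ and $m=-\Lambda$ on $L$. As $\Lambda\to\infty$, with probability tending to one, the top $K$ consists of $H$ and the $K_0$ largest residuals in $[N]$. This proves (a).

Because $\varepsilon$ has a density, $p$ is continuous in $m$. A sufficiently small increase of the means on $A_0$ proves (b). ∎

### A.3 Two Explicit Orderings

*Proof of Theorem 1.* For $0\le j\le n-2$, put
$$w(j)=(-1)^j\binom{n-2}{j}\Big/\binom{n-2}{\lfloor (n-2)/2\rfloor}.$$
Define $g(\sigma)=w(j)$ if $(\sigma(1),\sigma(2))=(j+1,j+2)$. Define $g(\sigma)=-w(j)$ if these two ranks are interchanged, and $g(\sigma)=0$ otherwise. Then $|g|\le1$.

Fix an ordering of all candidates but one, and sum $g$ over the $n$ insertions of the missing candidate. There are three cases.

- If the missing candidate is 1 or 2, the only two nonzero terms cancel.
- If it is another candidate and 1 and 2 are not adjacent, every term is zero.
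- Otherwise 1 and 2 are adjacent and preceded by some number $j$ of candidates. The sum is
$$\pm\big[(j+1)\,w(j+1)+(n-2-j)\,w(j)\big]=0.$$

Thus $(1+g)/n!$ is the law of an $(n-1)$-uniform ordering. The cutoff separates two adjacent candidates only when $j=K-1$, so
$$\mathbb P(\sigma(1)\le K)-\mathbb P(\sigma(2)\le K)=\frac{2\,w(K-1)}{n(n-1)}. \tag{5}$$
Apply Lemma 2(b) with $N=n$ and $K_0=K$. Choose $A_0$ to contain the less likely of candidates 1 and 2 but not the other. Exchanging them gains the absolute value of (5), up to an arbitrarily small error. ∎

*Proof of Proposition 1.* Fix an ordering that lists a set $J$ of $K$ candidates, then a set $I$ of $K$ candidates, then the remaining $n-2K\ge K$. Let $\sigma$ be this ordering or its reversal, each with probability $1/2$.

Then $\sigma$ is $2$-uniform. Members of $J$ are in the top $K$ with probability $1/2$, and members of $I$ never are. Apply Lemma 2(b) with $N=n$, $K_0=K$ and $A_0=I$. ∎

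### A.4 The Extremal Ordering

Fix $s\ge0$ and put $t=2s+2$ throughout this subsection. Let $N=2r\ge t$. Split $[N]$ into sets $J$ and $I$ of size $r$, and put $a_i=1$ on $J$ and $a_i=-1$ on $I$.

Let $\mu$ be the law of iid uniform variables $U_1,\dots,U_N$ on $[0,1]$. We write $\mu(F)=\int F\,d\mu$, and all norms refer to $\mu$. Define
$$V=\operatorname{span}\big\{\mathbf 1\{U_{i_1}<\dots<U_{i_t}\}:\ i_1,\dots,i_t\text{ distinct}\big\}.$$
This space contains the constants. Any absolutely continuous probability measure that agrees with $\mu$ on $V$ induces a $t$-uniform ordering.

Each $F\in V$ has an orthogonal Hoeffding decomposition
$$F=\sum_{|S|\le t}F_S,\qquad F_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E[F\mid U_{S'}].$$
The component $F_S$ depends only on $U_S$ and has mean zero in each coordinate of $S$.

A *chamber* of $[0,1]^S$ is a region on which the coordinates have a fixed strict order. Consider a generator of $V$ with index set $R$. Its conditional expectation given $U_S$ is, on each chamber, a polynomial of degree at most $t-|S\cap R|$. Indeed, it is either zero or a constant times a product of powers of the gaps between $0$, the conditioned values in $R$, and $1$.

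Thus $F_S$ is a polynomial of degree at most $t$ on each chamber. For each size $|S|\le t$, such functions form a finite-dimensional space that does not depend on $N$. Equivalence of norms gives
$$\|F_S\|_\infty+\operatorname{Lip}(F_S)\le C_t\|F_S\|_2, \tag{6}$$
where $\operatorname{Lip}$ is the largest Lipschitz constant on a chamber, for the maximum norm.

**Lemma 3 (Norm comparison).** *Every $F\in V$ satisfies $\|F\|_2\le C_t\|F\|_1$, uniformly in $N$.*

*Proof.* We first show that any Hoeffding sum with bounded components satisfies
$$\|F\|_4^2\le\sum_S4^{|S|}\|F_S\|_\infty^2. \tag{7}$$
Use induction on the number $N$ of variables, the case of no variables being trivial. Write $F=G+Q$, where $Q$ collects the components with $N\in S$. Put $b=\|G\|_4$ and $c=\|Q\|_4$. Since $\mathbb E[G^3Q]=0$, Hölder's inequality gives
$$\|F\|_4^4\le b^4+6b^2c^2+4bc^3+c^4\le b^4+8b^2c^2+3c^4\le(b^2+4c^2)^2 .$$
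The induction hypothesis applies to $G$. It also applies to $Q$ for each fixed value of $U_N$, and gives $c^2\le\sum_{S\ni N}4^{|S|-1}\|F_S\|_\infty^2$. This proves (7).

For $F\in V$, (6) and (7) yield $\|F\|_4\le C_t\|F\|_2$. Combining this with $\|F\|_2\le\|F\|_1^{1/3}\|F\|_4^{2/3}$ proves the lemma. ∎

We now define the perturbation. Put
$$h=\tfrac18N^{-s/(2s+1)},\qquad \psi_z(u)=\mathbf 1\{z<u<z+h\}-\mathbf 1\{z-h<u<z\},$$
$$d\nu_+=\prod_{i=1}^N\big(1+a_i\psi_{1/2}(U_i)\big)\,d\mu,\qquad d\nu_-=\prod_{i=1}^N\big(1-a_i\psi_{1/4}(U_i)\big)\,d\mu .$$
Both are product probability measures. Let $\nu=(\nu_++\nu_-)/2$.

**Lemma 4 (Low-order statistics barely detect $\nu$).** *There is $B_t\ge1$, independent of $N$, such that $|\nu(F)|\le B_t\|F\|_1$ for all $F\in V$.*

*Proof.* Write $a_S=\prod_{i\in S}a_i$ and $\psi_z^S=\prod_{i\in S}\psi_z(U_i)$. Since $\psi_z$ has mean zero, $\mu(F\psi_z^S)=\mu(F_S\psi_z^S)$. Expanding the two densities gives
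$$\nu(F)-\mu(F)=\frac12\sum_{1\le|S|\le t}a_S\Big[\mu(F\psi_{1/2}^S)+(-1)^{|S|}\mu(F\psi_{1/4}^S)\Big]. \tag{8}$$
For nonempty $S$, the function $\psi_z^S$ is symmetric in its variables and has integral zero. All chambers contribute equally to this integral, so
$$\int_{\mathcal C}\psi_z^S=0\qquad\text{for every chamber }\mathcal C. \tag{9}$$

**The two highest orders vanish.** By linearity, it suffices to consider a generator $F$ with index set $R$. If $S\not\subseteq R$, both integrals in the bracket are zero.

If $S=R$, then $F$ is constant on each chamber, and (9) makes both integrals zero.

If $S\subset R$ and $|S|=t-1$, then $\mathbb E[F\mid U_S]$ is affine on each chamber. Translation by $(1/4,\dots,1/4)$ carries $\psi_{1/4}^S$ to $\psi_{1/2}^S$ and preserves the order of the coordinates. It changes an affine function by a constant. By (9), the two integrals are equal. They cancel in (8) because $t-1$ is odd.

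**The lower orders are bounded.** Now let $F\in V$ be arbitrary, and let $1\le j=|S|\le2s$. The point $(z,\dots,z)$ lies in the closure of every chamber. On each chamber, (9) lets us subtract from $F_S$ the value of its polynomial at that point.

The support of $\psi_z^S$ has volume $(2h)^j$ and lies within distance $h$ of the point. By (6),
$$|\mu(F_S\psi_z^S)|\le C_t\,h^{j+1}\|F_S\|_2 .$$
There are at most $N^j$ sets of size $j$. Cauchy–Schwarz and orthogonality give
$$|\nu(F)-\mu(F)|\le C_t\sum_{j=1}^{2s}h^{j+1}N^{j/2}\,\|F\|_2 .$$
Our choice of $h$ ensures that
$$h^{j+1}N^{j/2}\le N^{(j-2s)/(4s+2)}\le1\qquad(1\le j\le 2s).$$
Lemma 3 completes the proof. ∎

**Lemma 5 (A biased $t$-uniform ordering).** *For all sufficiently large $r$, depending only on $t$, there are a $t$-uniform ordering of $[2r]$ and a number $\beta\ge c_t\,r^{\gamma_t-1}$ such that*
$$\mathbb P(\sigma(i)\le r)=\tfrac12+a_i\beta\qquad\text{for every }i.$$

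*Proof.* By Lemma 4 and the Hahn–Banach theorem, there is a function $g$ with $\|g\|_\infty\le B_t$ such that $\mu(gF)=\nu(F)$ for every $F\in V$. Define
$$d\mu^*=\Big(1-\frac g{B_t}\Big)d\mu+\frac1{B_t}\,d\nu .$$
This measure is nonnegative and absolutely continuous. It agrees with $\mu$ on $V$, which contains the constants. It is therefore a probability measure, and it induces a $t$-uniform ordering.

Let $Z$ be the sum of $a_i$ over the $r$ largest coordinates of $U$. Under $\mu$, those coordinates form a uniform $r$-subset. Hence
$$\mu(Z)=0,\qquad \mu(Z^2)=\frac{r^2}{2r-1}\le r,\qquad \frac{|\mu(gZ)|}{B_t}\le\sqrt r .$$

To estimate $\nu(Z)$, put
$$Z'=\sum_ia_i\mathbf 1\{U_i>1/2\},\qquad X=\#\{i:U_i>1/2\}.$$
The two index sets defining $Z$ and $Z'$ are nested, so $|Z-Z'|\le|X-r|$.

Under $\nu_+$, the event $\{U_i>1/2\}$ has probability $1/2+a_ih$. Under $\nu_-$ it has probability $1/2$, because $h\le1/8$. In both cases $X$ has mean $r$ and variance at most $N/4$. Moreover, $\nu_+(Z')=Nh$ and $\nu_-(Z')=0$. It follows that $\nu(Z)\ge(Nh-\sqrt N)/2$, and so
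$$\mu^*(Z)\ \ge\ \frac{Nh-\sqrt N}{2B_t}-\sqrt r .$$
Since $Nh=N^{\gamma_t}/8$ and $\gamma_t>1/2$, the right side is at least $c_t\,r^{\gamma_t}$ for large $r$.

Finally, permute the labels uniformly within $I$ and within $J$. This preserves $t$-uniformity and the mean of $Z$. The top-$r$ probabilities become constant on each of the two sets, and they sum to $r$. They therefore equal $1/2+a_i\beta$ with $\beta=\mu^*(Z)/(2r)$. ∎

### A.5 Proofs of the Lower Bounds

An ordering that is $(2s+2)$-uniform is also $(2s+1)$-uniform, and $\gamma_{2s+1}=\gamma_{2s+2}$. Thus Lemma 5 holds for every $t\ge1$, for all $r$ at least some integer $r_t$.

*Proof of Theorem 3.* Apply Lemma 2(b) to the ordering of Lemma 5, with $N=2r$, $K_0=r$, $A_0=I$ and $\eta=\beta/2$. The capacity conditions hold because $r\le\min(K,n-K)$.

The unique posterior-mean roster is $I\cup H$. Every candidate in $J\cup H$ has $p_i>(1+\beta)/2$, and every other candidate has $p_i<(1-\beta)/2$. Hence $A_p=J\cup H$ is unique. The rosters differ by exactly $r$ replacements, and
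$$\Delta_D\ge r\beta\ge c_t\,r^{\gamma_t}.\qquad∎$$

*Proof of Corollary 1.* The upper bound is Theorem 2. If $k\ge r_t$, the lower bound is Theorem 3 with $r=k$.

Suppose $k<r_t$. Use the ordering from the proof of Theorem 1 on $N=t+1$ candidates, with capacity $K_0=\min(K,t)$. These values satisfy the conditions of Lemma 2. By (5), two of the probabilities $p_i^\circ$ on $[N]$ differ by at least a positive constant depending only on $t$. Choose $A_0$ to contain the less likely candidate and omit the other. Lemma 2(b) gives $\Delta_D\ge c_t$, which suffices because $k<r_t$.

For $t=2$, Theorem 2 gives $\Gamma_2\le k/2$. Proposition 1 gives equality when $K=k$ and $n\ge3k$. Replacing $(q,K)$ by $(-q,n-K)$ replaces $p$ by $\mathbf 1-p$ and both rosters by their complements. It leaves $\Delta_D$ unchanged, which covers $K=n-k$. ∎

*Proof of Theorem 4.* Take the ordering used in the preceding proof. Thus $(N,K_0)=(2k,k)$ if $k\ge r_t$, and $(N,K_0)=(t+1,\min(K,t))$ otherwise. Define
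$$b=\max_{B\subset[N],\,|B|=K_0}\ \sum_{i\in B}p_i^\circ-\frac{K_0^2}{N}.$$
In the first case, $b=k\beta$. In the second, $p^\circ$ is not constant on $[N]$, so $b>0$, and only finitely many values of $b$ arise for a given $t$. In both cases $b\ge c_tk^{\gamma_t}$.

Take the posterior from Lemma 2(a), and consider its $N!$ images under permutations of the coordinates in $[N]$. They are all $t$-standard. They have the same means, because $m=0$ on $[N]$. They therefore have the same $t$-dimensional marginals, and $\widehat A$ has the same law for all of them.

Averaged over these posteriors, the membership vector is within $\eta$ of the vector equal to $1$ on $H$, $K_0/N$ on $[N]$, and $0$ on $L$. The average overlap of $\widehat A$ is thus at most
$$K-K_0+K_0^2/N+K\eta .$$
For each of the posteriors,
$$R_D(A_p)\ge K-K_0+K_0^2/N+b-K\eta .$$
On at least one of them, the rule loses at least $b-2K\eta$. Taking $\eta=b/(4K)$ completes the proof. ∎
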